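\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Exact Average Consensus and Convex Optimization via Non-Coherent Over-the-Air Aggregation with Uncoordinated Stepsizes on Fixed Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over-the-air consensus protocols suppress fading and noise with decreasing stepsizes, and their analyses require the agents to agree on these stepsizes, at least asymptotically. We show that no such agreement is needed on a fixed, connected, undirected network. The key result is a dissipation inequality for decentralized projected gradient descent with smooth convex local costs. In the absence of noise, it gives the usual sublinear and linear rates of gradient descent, with universal constants, when time is counted in rounds. A round is any interval in which each agent's stepsizes add up to at least one full step, however long and unbalanced the interval is. Under non-coherent over-the-air aggregation, we prove almost sure and mean square convergence when each agent's deterministic stepsizes satisfy a local upper bound and the Robbins--Monro conditions. Under the same conditions, a running-sum protocol with growing transmit power reaches the exact average and, more generally, the exact solution set of a smooth convex problem on a compact convex set. Examples show that consensus can fail on directed and on time-varying networks.
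\end{abstract}

\section{Introduction}
Over-the-air aggregation lets all agents of a wireless network transmit in the same resource block. In its non-coherent form, states are encoded in signal energy, so that neither phase alignment nor instantaneous channel knowledge is required. Michelusi~\cite{mic} used this principle for decentralized gradient descent. Yang et al.~\cite{yang} used it for consensus and proved convergence to a random limit whose mean is the initial average. Recently, Deng et al.~\cite{deng} obtained the exact average in mean square by anchoring each agent to its initial state.

These protocols are built on stepsize sequences shared by all agents, in the tradition of stochastic approximation for consensus~\cite{huang,li}. As pointed out in~\cite{yang}, the agents must then reach one agreement before they can work on another. For this reason, \cite[Corollaries 1--3]{yang} allow agent-dependent stepsizes $\alpha_i(k)$, provided that
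\begin{equation}\label{eq:old}
\max_{i,j}|\alpha_i(k)-\alpha_j(k)|=o\Big(\sum_i\alpha_i(k)\Big)
\quad\text{or}\quad
\sum_k\max_{i,j}|\alpha_i(k)-\alpha_j(k)|<\infty,
\end{equation}
for mean square and almost sure consensus, respectively. Both conditions exclude even the pair $1/k$ and $2/k$, and the limit is in general biased. The recent analysis of local counters in~\cite{gas} also rests on a summable mismatch. This leaves open whether coordination is needed for convergence, for speed, or for reaching the right value.

The theory of asynchronous iterations gives partial answers. Arbitrary schedules, and even delays, can be handled for contractions in a weighted maximum norm~\cite{bt,tsi}; see~\cite{wu} for decentralized gradient descent. Such contraction comes from strong convexity of individual costs. It is absent in consensus, and in estimation problems that no agent can solve alone. Analyses of almost cyclic coordinate descent~\cite{luo} assume a bound on the number of updates in a cycle. For noiseless averaging, Elboim et al.~\cite{epp} obtain a spectral rate when the agents have independent Poisson clocks of equal rate.

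There is a real obstacle to dropping these restrictions. While a slow agent waits, the others may take a huge number of small steps, which move the state far and dissipate almost no energy. For products of orthogonal projections, Sakai~\cite{sakai} bounded the squared displacement by a multiple of the loss of squared norm when the order is quasi-periodic. For arbitrary orders no such bound holds in Hilbert space, by the examples of Paszkiewicz~\cite{pas} and of Kopeck\'a and M\"uller~\cite{km}. Positive results such as~\cite{gt} have constants that depend on the geometry of the subspaces.

In this paper, we show that this obstacle does not arise on a fixed, connected, undirected network. Our contributions are the following.
\begin{itemize}
\item[1)] We prove a dissipation inequality for noiseless decentralized projected gradient descent with vector states and smooth convex costs (Theorem~\ref{thm:diss}). The stepsizes are arbitrary below a local upper bound. The inequality yields an $O(1/n)$ rate after $n$ rounds, and a linear rate when the network objective is strongly convex. The constants do not depend on the schedule.
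\item[2)] For noiseless consensus with one update at a time, we prove Sakai's inequality for every order of updates, with the best possible constant $2$ (Theorem~\ref{thm:sakai}).
\item[3)] With over-the-air noise and deterministic stepsizes, we prove almost sure and mean square convergence under the Robbins--Monro conditions for each agent separately (Theorem~\ref{thm:noise}). In particular, \eqref{eq:old} is unnecessary.
\item[4)] Under the same conditions, we give a protocol that removes both the bias due to unequal stepsizes and the variance due to the channel. It computes the exact average, and it solves smooth convex problems on a compact convex set (Theorem~\ref{thm:exact}). Its transmit power is unbounded, growing logarithmically for stepsizes of order $1/k$.
\end{itemize}

Section~II describes the system. Section~III analyzes convergence, and Section~IV extends the analysis to exact computation. Section~V gives examples, and Section~VI concludes. The proofs are in the appendices.

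\emph{Notations:} $\|\cdot\|$ is the Euclidean norm, $\one$ is the all-ones vector, and $r^{\pm}=\max\{\pm r,0\}$. Inequalities between vectors are entrywise. An $N\times N$ matrix acts blockwise on $x=(x_1,\dots,x_N)\in(\R^m)^N$. The letter $C$ denotes a finite constant that does not depend on time and may change from line to line.

\section{System Description}
\subsection{Multi-agent Systems}
There are $N\ge2$ agents on a fixed connected graph with weights $a_{ij}=a_{ji}\ge0$ and $a_{ii}=0$. Let $d_i=\sum_ja_{ij}$, let $\cL=\mathrm{diag}(d_i)-[a_{ij}]$, and write $\|v\|_{\cL}^2=v^\top\cL v$. Let $\lambda$ be the smallest positive eigenvalue of $\mathrm{diag}(d_i)^{-1}\cL$.

Agent $i$ has a state $x_i$ in a nonempty closed convex set $X_i\subseteq\R^m$, and a convex cost $\psi_i:\R^m\to\R$ with $K_i$-Lipschitz gradient. The network objective on $X_1\times\dots\times X_N$ is
\begin{equation}
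F(x)=\frac12\sum_{i<j}a_{ij}\|x_i-x_j\|^2+\sum_i\psi_i(x_i).
\end{equation}
Thus $\nabla_iF(x)=(\cL x)_i+\nabla\psi_i(x_i)$. We assume that $F$ attains its minimum $F^*$, and we put
\[
\ell_i=2d_i+K_i .
\]
The \emph{consensus case} is $m=1$, $X_i=\R$, $\psi_i=0$ and $K_i=0$. Its minimizers are the multiples of $\one$.

The residual of agent $i$ is
\[
g_i(x)=\min\{\|\nabla_iF(x)+\nu\|:\ \nu\text{ in the normal cone of }X_i\text{ at }x_i\}.
\]
Without constraints it equals $\|\nabla_iF(x)\|$.

\subsection{Noisy and Non-coherent Over-the-air Aggregation}
We use the half-duplex channel of~\cite{yang}. Agent $i$ transmits in the first of two slots with probability $p_i\in(0,1)$, and otherwise in the second. It listens in the remaining slot. Let $\Gamma_{ij}$ indicate that $i$ and $j$ choose different slots. To send a scalar $v_j$ of either sign, its positive and negative parts are sent separately, as in the paired-energy schemes of~\cite{mic,reed}. Agent $i$ receives
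\[
y_i^{\pm}=\sum_j\Gamma_{ij}h_{ij}^{\pm}\sqrt{\rho v_j^{\pm}}+n_i^{\pm},
\]
where $\rho>0$, $h_{ij}^\pm\sim\mathcal{CN}(0,\Lambda_{ij})$, $\Lambda_{ij}=\Lambda_{ji}$, and $n_i^\pm\sim\mathcal{CN}(0,\sigma_i^2)$. The slot choices, fading coefficients and noises at time $k$ are independent of each other and of the history $\cF_k$. With $a_{ij}=\rho\Lambda_{ij}\E\Gamma_{ij}$, define $w_i(k)$ by
\[
|y_i^+(k)|^2-|y_i^-(k)|^2=\sum_ja_{ij}v_j(k)+w_i(k).
\]
Given $\cF_k$ and the slot choices, $|y_i^\pm|^2$ is exponential with mean $\rho\sum_j\Gamma_{ij}\Lambda_{ij}v_j^\pm+\sigma_i^2$. Hence
\begin{equation}\label{eq:noise}
\E[w(k)\mid\cF_k]=0,\qquad \E[\|w(k)\|^2\mid\cF_k]\le C\,(1+\|v(k)\|^2).
\end{equation}
Vectors are sent one coordinate at a time. The analysis uses only~\eqref{eq:noise}.

\subsection{Protocol}
Each agent transmits its state. As in~\cite{yang}, it knows its own $d_i$, so it can compute
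\begin{equation}\label{eq:protocol}
x_i(k+1)=\Pi_i\big[x_i(k)-\alpha_i(k)\big(\nabla_iF(x(k))-w_i(k)\big)\big],\qquad x_i(0)\in X_i,
\end{equation}
where $\Pi_i$ is the projection onto $X_i$ and $\alpha_i(k)\ge0$. A trajectory is \emph{noiseless} if $w\equiv0$. Put
\[
A(k)=\mathrm{diag}(\alpha_i(k)),\qquad P(k)=I-A(k)\cL,\qquad \Phi(k,t)=P(k-1)\cdots P(t),
\]
with $\Phi(t,t)=I$. The matrix $P(k)$ is stochastic when $\alpha_i(k)d_i\le1$ for all $i$. In the consensus case, \eqref{eq:protocol} reads $x(k+1)=P(k)x(k)+A(k)w(k)$, which is the recursion of~\cite[Corollaries 1--3]{yang}.

\begin{assumption}\label{asm:cap}
$\alpha_i(k)\ell_i\le1$ for all $i$ and $k$.
\end{assumption}

\begin{assumption}\label{asm:rm}
The stepsizes are deterministic, and each agent satisfies $\sum_k\alpha_i(k)=\infty$ and $\sum_k\alpha_i^2(k)<\infty$.
\end{assumption}

\begin{definition}[Round]
An interval $[k_0,k_1)$ is a round if $\sum_{k=k_0}^{k_1-1}\alpha_i(k)\ge1/\ell_i$ for every $i$.
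\end{definition}

\begin{remark}
Neither assumption compares two agents. Stepsizes may decay at different rates, oscillate, or vanish for arbitrarily long periods. An agent whose stepsize is zero still transmits. Slot synchronization is assumed, and communication delays are not modeled.
\end{remark}

\section{Convergence Analysis}
Along a noiseless trajectory, write $g_i(k)=g_i(x(k))$ and $\delta_i(k)=\|x_i(k+1)-x_i(k)\|$. Put $\hat g_i(k)=\delta_i(k)/\alpha_i(k)$ if $\alpha_i(k)>0$, and $\hat g_i(k)=g_i(k)$ otherwise. Then $g$, $\hat g$ and $\delta$ are nonnegative vectors in $\R^N$, whatever the value of $m$.

\begin{lemma}\label{lm:basic}
Suppose $\alpha_i(k)\ell_i\le2$ for all $i$, and let $U_i(x)=x_i-\alpha_i(k)\nabla_iF(x)$. Then
\begin{itemize}
\item[a)] $\|U_i(x)-U_i(\tilde x)\|\le\sum_jP_{ij}(k)\|x_j-\tilde x_j\|$ for all $x,\tilde x$.
\end{itemize}
Moreover, a noiseless step satisfies
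\begin{itemize}
\item[b)] $\hat g(k)\le g(k)$ and $g(k+1)\le\hat g(k)-\cL\delta(k)$;
\item[c)] $F(x(k))-F(x(k+1))\ge\frac12\delta(k)^\top\hat g(k)$, if Assumption~\ref{asm:cap} holds.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:basic}.
\end{proof}

The next theorem is our main tool. It measures the distances traveled by the agents with the same quadratic form that measures their disagreement.

\begin{theorem}[Dissipation inequality]\label{thm:diss}
Suppose Assumption~\ref{asm:cap} holds. For a noiseless trajectory and any $k_0\le k_1$, let
\[
s_i=\sum_{k=k_0}^{k_1-1}\alpha_i(k),\qquad D_i=\sum_{k=k_0}^{k_1-1}\delta_i(k).
\]
Then
\begin{equation}\label{eq:diss}
\sum_i\frac{s_i}{1+s_id_i}\,g_i(k_1)^2\ \le\ \|D\|_{\cL}^2+2D^\top g(k_1)\ \le\ 4\big[F(x(k_0))-F(x(k_1))\big].
\end{equation}
In particular, if $[k_0,k_1)$ is a round, then
\begin{equation}\label{eq:round}
F(x(k_0))-F(x(k_1))\ge\frac16\sum_i\frac{g_i(k_1)^2}{\ell_i}.
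\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:diss}.
\end{proof}

\begin{remark}
The theorem holds trajectory by trajectory, so the stepsizes may be chosen by an adversary who sees the state. Lemma~\ref{lm:basic}~b) is a discrete relative of Kato's inequality~\cite{kato}, and $D$ resembles the odometer of a divisible sandpile~\cite{lp}. The decisive step is to pair the two, which produces the middle term of~\eqref{eq:diss}.
\end{remark}

\begin{corollary}\label{cor:rate}
Suppose Assumption~\ref{asm:cap} holds, the trajectory is noiseless, and $[0,k)$ contains $n\ge1$ disjoint rounds. Let $x^*$ be a minimizer of $F$, $R=\max_i\|x_i(0)-x_i^*\|$, and $e_0=F(x(0))-F^*$.
\begin{itemize}
\item[a)] It holds that
\[
F(x(k))-F^*\le\frac{e_0+6R^2\sum_i\ell_i}{n}.
\]
\item[b)] If $\mu>0$ and $\sum_ig_i(x)^2/\ell_i\ge2\mu(F(x)-F^*)$ for all feasible $x$, then
\[
F(x(k))-F^*\le(1+\mu/3)^{-n}e_0 .
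\]
The hypothesis holds if $F$ is $\mu$-strongly convex in the norm $(\sum_i\ell_i\|x_i\|^2)^{1/2}$. It also holds in the consensus case, with $\mu=\lambda/2$.
\item[c)] If $\sum_k\alpha_i(k)=\infty$ for all $i$, then $x(k)$ converges to a minimizer of $F$.
\end{itemize}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

\begin{remark}
One synchronous step with $\alpha_i=1/\ell_i$ is a round. Thus every schedule obeys the familiar bounds of gradient descent, up to universal constants and with the initial distance measured by $R$. Part b) does not require any individual cost to be strongly convex. For example, $F$ is strongly convex for $\psi_i(v)=\frac12\|B_iv-b_i\|^2$ as soon as $\sum_iB_i^\top B_i$ is positive definite.
\end{remark}

In the consensus case, an update of one agent with $\alpha_i=1/d_i$ is an orthogonal projection of $\R^N/\R\one$ for the norm $\|\cdot\|_{\cL}$. The same argument gives Sakai's inequality for all products of these projections and of their under-relaxed versions.

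\begin{theorem}\label{thm:sakai}
Consider a noiseless trajectory in the consensus case. Suppose that at most one stepsize is nonzero at each time, and that $\alpha_i(k)d_i\le1$. Then, with $D$ as in Theorem~\ref{thm:diss},
\begin{equation}\label{eq:sakai}
\|x(k_0)-x(k_1)\|_{\cL}^2+\|D\|_{\cL}^2\le2\big(\|x(k_0)\|_{\cL}^2-\|x(k_1)\|_{\cL}^2\big).
\end{equation}
No constant smaller than $2$ is valid for all networks, even if the term $\|D\|_{\cL}^2$ is omitted.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sakai}.
\end{proof}

We now restore the noise. The following lemma replaces the conservation of the average, which unequal stepsizes destroy.

\begin{lemma}\label{lm:norm}
Suppose the stepsizes are deterministic and $2\alpha_i(k)d_i\le1$. There are inner-product norms $\|\cdot\|_k$ on $\R^N$, equivalent to $\|\cdot\|$ uniformly in $k$, such that $\|P(k)v\|_{k+1}\le\|v\|_k$ for all $v$. Consequently, if $\zeta$ is adapted and $\zeta(k+1)=P(k)\zeta(k)+\xi(k)$, where $\xi(k)$ is square integrable and $\E[\xi(k)\mid\cF_k]=0$, then
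\begin{equation}\label{eq:super}
\E\big[\|\zeta(k+1)\|_{k+1}^2\mid\cF_k\big]\le\|\zeta(k)\|_k^2+C\,\E\big[\|\xi(k)\|^2\mid\cF_k\big].
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:norm}.
\end{proof}

\begin{theorem}\label{thm:noise}
Suppose Assumptions~\ref{asm:cap} and~\ref{asm:rm} hold and $\E\|x(0)\|^2<\infty$. Under protocol~\eqref{eq:protocol}, $x(k)$ converges almost surely and in mean square to a random minimizer of $F$. Moreover, $\sup_k\E\|w(k)\|^2<\infty$, and the noiseless trajectory $\tilde x$ with $\tilde x(k_0)=x(k_0)$ satisfies
\begin{equation}\label{eq:track}
\max_i\E\|x_i(k)-\tilde x_i(k)\|^2\le\sum_{t=k_0}^{k-1}\max_j\alpha_j^2(t)\,\E\|w_j(t)\|^2,\qquad k\ge k_0 .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:noise}.
\end{proof}

\begin{remark}
In the consensus case, Theorem~\ref{thm:noise} gives mean square and almost sure consensus without~\eqref{eq:old}. Assumption~\ref{asm:rm} forces the stepsizes to tend to zero. Hence Assumption~\ref{asm:cap} always holds from some time on, and the convergence statement can be applied from that time.
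\end{remark}

\section{Extension to Exact Average Consensus and Optimization}
The consensus value in Theorem~\ref{thm:noise} depends on the stepsizes and on the noise. Likewise, $F$ only penalizes disagreement. We now solve exactly
\begin{equation}\label{eq:problem}
\min_{v\in X}\ \bar\psi(v),\qquad \bar\psi=\frac1N\sum_i\psi_i,
\end{equation}
where $X\subset\R^m$ is a nonempty compact convex set known to all agents. Let $\Pi$ be the projection onto $X$, and let $X^*$ be the solution set.

Each agent keeps and transmits $z_i\in\R^m$ and $\tau_i\in\R$, both initially zero. It runs
\begin{equation}\label{eq:exact}
\begin{aligned}
x_i(k)&=\Pi\big[z_i(k)/\max\{\tau_i(k),1\}\big],\\
z_i(k+1)&=z_i(k)+\alpha_i(k)\big[x_i(k)-\nabla\psi_i(x_i(k))-(\cL z(k))_i+w_i^z(k)\big],\\
\tau_i(k+1)&=\tau_i(k)+\alpha_i(k)\big[1-(\cL\tau(k))_i+w_i^\tau(k)\big].
\end{aligned}
\end{equation}
Here $w^z$ and $w^\tau$ are the aggregation noises of the two signals. The protocol uses no common tuning parameter, no common iteration counter, and no knowledge of $N$.

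\begin{remark}
Taking a ratio of two iterations is the idea of push-sum~\cite{kempe}. Running sums were used against packet loss in~\cite{had}, and push-sum was combined with dual averaging in~\cite{tlr}. Here $\tau$ acts as a clock generated by the network. It is distorted by the stepsizes in the same way as $z$, so the distortion cancels in the ratio.
\end{remark}

\begin{theorem}\label{thm:exact}
Suppose Assumption~\ref{asm:rm} holds and $2\alpha_i(k)d_i\le1$ for all $i$ and $k$. Under protocol~\eqref{eq:exact}, for all $i$ and $j$,
\[
\mathrm{dist}(x_i(k),X^*)\to0,\qquad x_i(k)-x_j(k)\to0
\]
almost surely and in mean square. In particular, if $\psi_i(v)=\frac12\|v-u_i\|^2$ with $u_i\in X$, then every $x_i(k)$ converges to the exact average $\frac1N\sum_ju_j$. Almost surely, the transmitted values satisfy
\[
\|z(k)\|+\|\tau(k)\|=O\Big(1+\min_i\sum_{t<k}\alpha_i(t)\Big).
\]
\end{theorem}
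\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

\section{Examples}
All three examples concern protocol~\eqref{eq:protocol} in the consensus case.

\subsection{The Rate per Round}
Take $\alpha_i(k)=1/(2d_i)$ and no noise, and start from an eigenvector associated with $\lambda$. Every step is a round and multiplies $F$ by $(1-\lambda/2)^2\ge1-\lambda$. Hence, on every network, the relative decrease per round in Corollary~\ref{cor:rate}~b) is optimal up to a universal factor.

\subsection{Bias of the Basic Protocol}
Take $\alpha_i(k)=c_i\alpha(k)$ with $c_i>0$, satisfying both assumptions. Then $\sum_ix_i(k)/c_i$ is a martingale. The consensus value therefore has mean $\sum_ic_i^{-1}x_i(0)/\sum_ic_i^{-1}$, which can be any weighted average with positive weights. Some modification such as~\eqref{eq:exact} is thus necessary for average consensus.

\subsection{Directed and Time-varying Topologies}
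Let $N=3$, and let agent $i$ listen only to agent $i-1$ modulo $3$, with unit weight. Divide time into phases $r=0,1,\dots$, in which the agents $3,2,1,3,2,1,\dots$ are active in turn. In phase $r$, the active agent takes $(r+3)2^{r+2}$ steps of size $2^{-r-2}$, and the other stepsizes are zero. Both assumptions hold.

The mean $\E x(k)$ follows the noiseless recursion. Start from $(0,1,0)$. In phase $r$, the active agent copies its neighbor up to an error of $e^{-(r+3)}$. Exact copying would produce the cycle
\[
(0,1,0)\to(0,1,1)\to(0,0,1)\to(1,0,1)\to(1,0,0)\to(1,1,0)\to(0,1,0).
\]
Copying is nonexpansive in the maximum norm, and $\sum_re^{-(r+3)}<0.1$. So two of the means differ by more than $0.8$ at the end of every phase, and mean square consensus fails on this balanced, strongly connected digraph.

The same recursion for the mean arises on a time-varying undirected graph that is connected at every time. In each phase, use the path whose middle vertex is the agent being copied. Thus neither the symmetry nor the time invariance of the network can simply be dropped from Theorem~\ref{thm:noise}.

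\section{Conclusion}
On a fixed, connected, undirected network, over-the-air consensus and convex optimization do not require coordinated stepsizes. A dissipation inequality gives the rates of gradient descent per round in the noiseless case. With noise, the Robbins--Monro conditions for each agent suffice for convergence, and a running-sum protocol reaches the exact solution. We have not proved a rate for that protocol, and we leave open an exact protocol with bounded transmit power and a comparable rate per round.

\appendices
\section{Proof of Lemma~\ref{lm:basic}}\label{app:basic}
We omit $k$ and write $x'=x(k+1)$. For $v,v'\in\R^m$, let $q=\nabla\psi_i(v)-\nabla\psi_i(v')$. Convexity and smoothness give $\|q\|^2\le K_i\langle q,v-v'\rangle$; see~\cite[Theorem 2.1.5]{nes}. Since $\alpha_iK_i\le2(1-\alpha_id_i)$, expanding the square yields
\begin{equation}\label{eq:coco}
\|(1-\alpha_id_i)(v-v')-\alpha_iq\|\le(1-\alpha_id_i)\|v-v'\|.
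\end{equation}

a) We have $U_i(x)=(1-\alpha_id_i)x_i-\alpha_i\nabla\psi_i(x_i)+\alpha_i\sum_ja_{ij}x_j$. Apply~\eqref{eq:coco} and the triangle inequality.

b) If $\alpha_i=0$, then $x_i'=x_i$, and $\nabla_iF$ changes by at most $\sum_ja_{ij}\delta_j=-(\cL\delta)_i$. Both claims follow for this $i$.

Let $\alpha_i>0$. Every normal vector $\nu$ at $x_i$ satisfies $x_i=\Pi_i[x_i+\alpha_i\nu]$. Since $\Pi_i$ is nonexpansive, $\delta_i\le\alpha_i\|\nabla_iF(x)+\nu\|$. Thus $\hat g_i\le g_i$. Next, $\nu'=(x_i-x_i')/\alpha_i-\nabla_iF(x)$ is a normal vector at $x_i'$, and
\[
\nabla_iF(x')+\nu'=\frac1{\alpha_i}\Big[(1-\alpha_id_i)(x_i-x_i')-\alpha_i\big(\nabla\psi_i(x_i)-\nabla\psi_i(x_i')\big)\Big]+\sum_ja_{ij}(x_j-x_j').
\]
By~\eqref{eq:coco}, its norm is at most $\hat g_i-d_i\delta_i+\sum_ja_{ij}\delta_j=\hat g_i-(\cL\delta)_i$.

c) The projection gives $\langle\nabla_iF(x),x_i'-x_i\rangle\le-\delta_i\hat g_i$. Since $\cL\preceq2\,\mathrm{diag}(d_i)$ and $\ell_i\delta_i=\ell_i\alpha_i\hat g_i\le\hat g_i$, we obtain
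\[
F(x')\le F(x)-\delta^\top\hat g+\frac12\sum_i\ell_i\delta_i^2\le F(x)-\frac12\delta^\top\hat g .
\]

\section{Proof of Theorem~\ref{thm:diss}}\label{app:diss}
For $k\ge k_0$, define
\[
D(k)=\sum_{t=k_0}^{k-1}\delta(t),\qquad H(k)=\|D(k)\|_{\cL}^2+2D(k)^\top g(k).
\]
Since $D(k+1)\ge0$, we may multiply the second inequality of Lemma~\ref{lm:basic}~b) by it. With all quantities on the right evaluated at time $k$,
\begin{equation}\label{eq:H}
\begin{aligned}
H(k+1)&\le(D+\delta)^\top\cL(D+\delta)+2(D+\delta)^\top(\hat g-\cL\delta)\\
&=\|D\|_{\cL}^2+2D^\top\hat g+2\delta^\top\hat g-\|\delta\|_{\cL}^2\\
&\le H(k)+2\delta^\top\hat g-\|\delta\|_{\cL}^2 .
\end{aligned}
\end{equation}
The cross terms cancel because $\cL$ is symmetric. As $H(k_0)=0$, summing~\eqref{eq:H} and using Lemma~\ref{lm:basic}~c) proves the second inequality of~\eqref{eq:diss}.

For the first inequality, write $D=D(k_1)$ and $g=g(k_1)$. Lemma~\ref{lm:basic}~b) implies $g_i(t+1)\le\hat g_i(t)+\sum_ja_{ij}\delta_j(t)$ and $\hat g_i(t)\le g_i(t)$. Iterating from any $k\in[k_0,k_1)$ gives
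\[
g_i\le\hat g_i(k)+\sum_ja_{ij}D_j .
\]
Multiply by $\alpha_i(k)$ and sum over $k$. With $b_i=\sum_ja_{ij}(D_j-D_i)^+$, we obtain
\[
s_ig_i\le D_i+s_i\sum_ja_{ij}D_j\le(1+s_id_i)D_i+s_ib_i .
\]
Put $\gamma_i=s_i/(1+s_id_i)\le1/d_i$. Then $\gamma_ig_i\le D_i+\gamma_ib_i$. Multiplying by $2g_i$ and using $2g_ib_i\le g_i^2+b_i^2$ yields
\[
\gamma_ig_i^2\le2D_ig_i+b_i^2/d_i .
\]
By the Cauchy--Schwarz inequality,
\[
\sum_i\frac{b_i^2}{d_i}\le\sum_{i,j}a_{ij}\big((D_j-D_i)^+\big)^2=\|D\|_{\cL}^2 .
\]
This proves~\eqref{eq:diss}. In a round, $1/\gamma_i=1/s_i+d_i\le\frac32\ell_i$, which gives~\eqref{eq:round}.

\section{Proof of Corollary~\ref{cor:rate}}\label{app:rate}
Every minimizer $x^*$ is fixed by every noiseless step. By Lemma~\ref{lm:basic}~a) and c), both $\max_i\|x_i(k)-x_i^*\|$ and $F(x(k))$ are nonincreasing. Let $e_r$ be the value of $F-F^*$ at the end of the $r$th round.

a) A normal vector $\nu$ at $x_i$ satisfies $\langle\nu,x_i-x_i^*\rangle\ge0$. Hence, by convexity, along the trajectory
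\[
F(x)-F^*\le\sum_ig_i(x)\|x_i-x_i^*\|\le R\Big(\sum_i\ell_i\Big)^{1/2}\Big(\sum_i\frac{g_i(x)^2}{\ell_i}\Big)^{1/2}.
\]
We may assume $e_n>0$. With $B=6R^2\sum_i\ell_i$, inequality~\eqref{eq:round} gives $e_{r-1}\ge e_r+e_r^2/B$. Therefore
\[
\frac1{e_r}-\frac1{e_{r-1}}\ge\frac1{B+e_r}\ge\frac1{B+e_0}.
\]
Summing over $r$ proves a).

b) By~\eqref{eq:round}, $e_{r-1}\ge(1+\mu/3)e_r$. Under strong convexity,
\[
F(x)-F^*\le\sum_i\Big(g_i(x)\|x_i-x_i^*\|-\frac{\mu\ell_i}2\|x_i-x_i^*\|^2\Big)\le\frac1{2\mu}\sum_i\frac{g_i(x)^2}{\ell_i}.
\]
In the consensus case, the spectral theorem gives $\sum_i(\cL x)_i^2/d_i\ge\lambda\|x\|_{\cL}^2=2\lambda F(x)$, and $\ell_i=2d_i$.

c) There are infinitely many disjoint rounds, so $F(x(k))\to F^*$. The trajectory is bounded, and any cluster point is a minimizer. Take this cluster point as $x^*$. The nonincreasing sequence $\max_i\|x_i(k)-x_i^*\|$ then tends to zero.

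\section{Proof of Theorem~\ref{thm:sakai}}\label{app:sakai}
Here $\alpha_i\ell_i\le2$, so~\eqref{eq:H} holds, and $\hat g_i=g_i=|(\cL x)_i|$. A step of agent $i$ lowers $\|x\|_{\cL}^2$ by exactly
\[
2\alpha_ig_i^2-\alpha_i^2d_ig_i^2=2\delta^\top\hat g-\|\delta\|_{\cL}^2 .
\]
Thus $H(k_1)\le\Delta$, where $\Delta=\|x(k_0)\|_{\cL}^2-\|x(k_1)\|_{\cL}^2$. Let $v=x(k_0)-x(k_1)$. Since $|v_i|\le D_i$,
\[
\|v\|_{\cL}^2=\Delta-2v^\top\cL x(k_1)\le\Delta+2D^\top g(k_1)\le2\Delta-\|D\|_{\cL}^2 .
\]

For sharpness, take the path with $a_{12}=1$ and $a_{23}=\epsilon$, and start from $(1,0,1/\epsilon)$. Update agent $1$ and then agent $2$, each with $\alpha_i=1/d_i$. With $c=1/(1+\epsilon)$, we get $v=(1,-c,0)$, $\Delta=1+c$, and $\|v\|_{\cL}^2=(1+c)^2+\epsilon c^2$. The ratio $\|v\|_{\cL}^2/\Delta$ tends to $2$ as $\epsilon\to0$.

\section{Proof of Lemma~\ref{lm:norm}}\label{app:norm}
By a diagonal argument, there are times $t_r\to\infty$ such that the first row of $\Phi(t_r,k)$ converges for every $k$. The limits $\pi(k)^\top$ are probability vectors with $\pi(k+1)^\top P(k)=\pi(k)^\top$. This is Kolmogorov's absolute probability sequence. Define
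\[
\|v\|_k^2=(\pi(k)^\top v)^2+\|v\|_{\cL}^2 .
\]
Lemma~\ref{lm:basic}~c) in the consensus case gives $\|P(k)v\|_{\cL}\le\|v\|_{\cL}$. Hence $\|P(k)v\|_{k+1}\le\|v\|_k$. By connectivity, $\max_iv_i-\min_iv_i\le C\|v\|_{\cL}$. Therefore $\max_i|v_i|\le|\pi(k)^\top v|+C\|v\|_{\cL}$, and the norms are uniformly equivalent to $\|\cdot\|$. Expanding the square proves~\eqref{eq:super}.

\section{Proof of Theorem~\ref{thm:noise}}\label{app:noise}
Let $\beta(k)=\max_i\alpha_i(k)$ and $\epsilon(k_0)=\sum_{t\ge k_0}\beta^2(t)$, so that $\epsilon(k_0)\to0$. Let $\tilde x$ be any noiseless trajectory started at time $k_0$ from a square integrable, $\cF_{k_0}$-measurable state. Put $V_i(k)=\|x_i(k)-\tilde x_i(k)\|^2$. Nonexpansiveness of $\Pi_i$, Lemma~\ref{lm:basic}~a) and Jensen's inequality give
\begin{equation}\label{eq:V}
V(k+1)\le P(k)V(k)+\xi(k)+\omega(k),
\end{equation}
where
\[
\xi_i=2\alpha_i\langle U_i(x)-U_i(\tilde x),w_i\rangle,\qquad \omega_i=\alpha_i^2\|w_i\|^2 .
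\]
All states are square integrable by induction, and $\E[\xi(k)\mid\cF_k]=0$. Since $P(k)$ is deterministic and stochastic,
\begin{equation}\label{eq:EV}
\max_i\E V_i(k+1)\le\max_i\E V_i(k)+\max_i\alpha_i^2(k)\,\E\|w_i(k)\|^2 .
\end{equation}

\emph{Moments.} First take $k_0=0$ and $\tilde x\equiv x^*$, a fixed minimizer. By~\eqref{eq:noise} and~\eqref{eq:EV}, the quantity $1+\max_i\E V_i(k)$ grows by a factor of at most $1+C\beta^2(k)$ per step. Hence $\E\|x(k)\|^2$ and $\E\|w(k)\|^2$ are bounded. From now on take $\tilde x(k_0)=x(k_0)$. Then~\eqref{eq:EV} proves~\eqref{eq:track}.

\emph{Mean square convergence.} By Corollary~\ref{cor:rate}~c), $\tilde x(k)$ converges pathwise to a minimizer. It also converges in $L^2$, because $\|\tilde x_i(k)-x_i^*\|\le\max_j\|x_j(k_0)-x_j^*\|$. Together with~\eqref{eq:track}, this gives
\[
\limsup_{k,k'\to\infty}\E\|x(k)-x(k')\|^2\le C\epsilon(k_0),\qquad
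\limsup_{k\to\infty}\E\,\mathrm{dist}^2(x(k),\arg\min F)\le C\epsilon(k_0).
\]
Letting $k_0\to\infty$ shows that $x(k)$ converges in $L^2$ to a random minimizer.

\emph{Almost sure convergence.} Fix $\eta\in(0,1)$, and let $\kappa$ be the first $k\ge k_0$ with $\max_iV_i(k)>\eta$. For $k<\kappa$, Lemma~\ref{lm:basic}~a) gives $|\xi_i(k)|\le2\alpha_i(k)\|w_i(k)\|$. Define
\[
\zeta(k_0)=0,\qquad \zeta(k+1)=P(k)\zeta(k)+\xi(k)1_{\{k<\kappa\}} .
\]
By~\eqref{eq:super} and optional stopping at the first time that $\|\zeta(k)\|>\eta/2$,
\[
\mathbb{P}\Big(\sup_k\|\zeta(k)\|>\eta/2\Big)\le C\epsilon(k_0)/\eta^2 .
\]
Also, $\Omega=\sum_{t\ge k_0}\sum_i\omega_i(t)$ has mean at most $C\epsilon(k_0)$. Iterating~\eqref{eq:V} gives $V(k)\le\zeta(k)+\Omega\one$ for $k\le\kappa$. Therefore $\mathbb{P}(\kappa<\infty)\le C\epsilon(k_0)/\eta^2$.

On $\{\kappa=\infty\}$, the convergence of $\tilde x$ implies $\limsup_{k,k'\to\infty}\|x_i(k)-x_i(k')\|\le2\sqrt\eta$ for all $i$. Letting $k_0\to\infty$ and then $\eta\to0$ shows that $x(k)$ is almost surely Cauchy.

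\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
Put $M_i(y)=\Pi y-\nabla\psi_i(\Pi y)$ and $\bar M=\frac1N\sum_iM_i$. These maps are bounded and Lipschitz. Let
\[
y_i(k)=z_i(k)/\max\{\tau_i(k),1\},\qquad b_i(k)=M_i(y_i(k)).
\]
Define $\bar\tau$ and $\bar z$, starting from zero, by
\[
\bar\tau(k+1)=P(k)\bar\tau(k)+A(k)\one,\qquad \bar z(k+1)=P(k)\bar z(k)+A(k)b(k).
\]
Note that $\bar\tau$ is deterministic, whereas $\bar z$ is driven by the actual inputs $b(k)$. In this proof, rounds are defined with $\ell_i=2d_i$.

\emph{Step 1: The clock.} The vector $r(k)=\one-\cL\bar\tau(k)$ satisfies $r(k+1)=P(k)^\top r(k)$. Hence $r(k)\ge0$ and $\one^\top r(k)=N$. It follows that
\begin{equation}\label{eq:inc}
0\le\bar\tau_i(k+1)-\bar\tau_i(k)=\alpha_i(k)r_i(k)\le N\alpha_i(k).
\end{equation}
Since $\cL\bar\tau(k)$ is bounded, so are all differences $\bar\tau_i(k)-\bar\tau_j(k)$. If $\bar\tau$ were bounded, it would converge, and $r(k)$ would converge to a vector with a positive entry $i$. This contradicts~\eqref{eq:inc} and $\sum_k\alpha_i(k)=\infty$.

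Thus $\theta(k)=1+\bar\tau_1(k)$ is nondecreasing, tends to infinity, and has bounded increments. Moreover,
\begin{equation}\label{eq:theta}
\bar\tau_i(k)=\theta(k)+O(1),\qquad \theta(k)\le C+N\min_i\sum_{t<k}\alpha_i(t).
\end{equation}
By positivity of $P(k)$, we also have $\|\bar z_i(k)\|\le C\theta(k)$.

\emph{Step 2: Response to slowly varying inputs.} Let $c_1,\dots,c_N\in\R^m$ have average $\bar c$, and suppose $\|b_i(t)-c_i\|\le\epsilon$ for all $i$ and all $t\in[k_0,k)$. We claim that, for every $i$,
\begin{equation}\label{eq:response}
\big[\bar z(k)-\Phi(k,k_0)\bar z(k_0)\big]_i=\big(\theta(k)-\theta(k_0)\big)\big(\bar c+O(\epsilon)\big)+O(\epsilon+\|c\|).
\end{equation}
The left side is the $i$th block of $\sum_{t=k_0}^{k-1}\Phi(k,t+1)A(t)b(t)$. For the input $\one$, this sum equals
\[
\bar\tau(k)-\Phi(k,k_0)\bar\tau(k_0)=(\theta(k)-\theta(k_0))\one+O(1).
\]
By connectivity, we can write $c_i=\bar c+(\cL h)_i$ with $\|h\|\le C\|c\|$. Since $A(t)\cL=I-P(t)$, the sum for the input $\cL h$ telescopes to $h-\Phi(k,k_0)h=O(\|c\|)$. By positivity, the input $b(t)-c$ contributes at most $\epsilon$ times the response to $\one$. This proves~\eqref{eq:response}.

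\emph{Step 3: Bounded disagreement.} Partition time into consecutive rounds, each as short as possible. In each round, some agent has total stepsize at most $1/d_i$. By~\eqref{eq:inc} and~\eqref{eq:theta}, $\theta$ increases by $O(1)$ per round. By~\eqref{eq:response} with $c=0$, the inputs contribute $O(1)$ to $\bar z$ during any part of a round.

Corollary~\ref{cor:rate}~b) shows that the product of the matrices $P(k)$ over a round contracts $\|\cdot\|_{\cL}$ by the factor $(1+\lambda/6)^{-1/2}$, and partial products do not expand it. Applying this to each of the $m$ coordinates gives
\begin{equation}\label{eq:agree}
\sup_k\max_{i,j}\|\bar z_i(k)-\bar z_j(k)\|\le C .
\end{equation}

\emph{Step 4: The noise is negligible.} Let $\zeta$ be $\tau-\bar\tau$, or one of the $m$ coordinates of $z-\bar z$. Then $\zeta(0)=0$ and $\zeta(k+1)=P(k)\zeta(k)+A(k)w(k)$. By~\eqref{eq:noise} and Step~1,
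\[
\E[\|w(k)\|^2\mid\cF_k]\le C\big(\theta^2(k)+\|\zeta(k)\|^2\big).
\]
Put $Q(k)=\|\zeta(k)\|_k^2/\theta^2(k)$ and $\beta(k)=\max_i\alpha_i(k)$. By~\eqref{eq:super},
\[
\E[Q(k+1)\mid\cF_k]\le(1+C\beta^2(k))Q(k)+C\beta^2(k).
\]
Hence $(1+Q(k))/\prod_{t<k}(1+C\beta^2(t))$ is a nonnegative supermartingale, as in~\cite{rs}. So $\E Q(k)$ is bounded and $Q(k)$ converges almost surely. Using~\eqref{eq:super} again,
\[
\E Q(k)\le C\sum_{t<k}\beta^2(t)\,\frac{\theta^2(t)}{\theta^2(k)}\longrightarrow0
\]
by dominated convergence. By Fatou's lemma, $Q(k)\to0$ almost surely.

Thus $z=\bar z+o(\theta)$ and $\tau=\bar\tau+o(\theta)$. With~\eqref{eq:theta}, this proves the bound on the transmitted values. With~\eqref{eq:agree}, it shows that the bounded sequence $\hat y(k)=\bar z_1(k)/\theta(k)$ satisfies
\begin{equation}\label{eq:common}
y_i(k)-\hat y(k)\to0\quad\text{for all }i .
\end{equation}
From now on we fix a sample path on which~\eqref{eq:common} holds.

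\emph{Step 5: The limiting recursion.} Fix $\eta\in(0,1)$. Let $j_0=0$, and let $j_{n+1}$ be the first $k$ with $\theta(k)\ge(1+\eta)\theta(j_n)$. Then $\theta(j_{n+1})/\theta(j_n)\to1+\eta$. Write $\hat y_n=\hat y(j_n)$. Below, the constants do not depend on $\eta$, and $o(1)$ refers to $n\to\infty$.

By~\eqref{eq:agree}, every block of $\Phi(k,j_n)\bar z(j_n)$ equals $\bar z_1(j_n)+O(1)$. So~\eqref{eq:response} with $c=0$ gives
\begin{equation}\label{eq:slow}
\|\hat y(k)-\hat y_n\|\le C\eta+o(1),\qquad j_n\le k\le j_{n+1}.
\end{equation}
By~\eqref{eq:common} and~\eqref{eq:slow}, we may apply~\eqref{eq:response} again, now with $c_i=M_i(\hat y_n)$ and $\epsilon=C\eta+o(1)$. Dividing by $\theta(j_{n+1})$ and writing $G(y)=y-\bar M(y)$, we obtain
\begin{equation}\label{eq:euler}
\hat y_{n+1}=\hat y_n-\eta\,G(\hat y_n)+O(\eta^2)+o(1).
\end{equation}

\emph{Step 6: Convergence.} For $y\in\R^m$, put $v=\Pi y$, $\nu=y-v$ and $q=\nabla\bar\psi(v)$, so that $G(y)=\nu+q$. The zero set of $G$ is $Y^*=\{v-\nabla\bar\psi(v):v\in X^*\}$. It is nonempty and compact, and $\Pi Y^*=X^*$.

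Let $K=\max_iK_i$. For $y^*\in Y^*$, with corresponding $v^*,\nu^*,q^*$, define
\[
J_{y^*}(y)=\frac12\|y-y^*\|^2+\frac K2\big(\|y-v^*\|^2-\|y-\Pi y\|^2\big).
\]
Its gradient is $(1+K)(v-v^*)+(\nu-\nu^*)$, which is $(1+K)$-Lipschitz in $y$. We have
\[
\langle v-v^*,\nu-\nu^*\rangle\ge0,\qquad (1+K)\langle v-v^*,q-q^*\rangle\ge\|q-q^*\|^2,\qquad \nu^*+q^*=0 .
\]
Therefore
\begin{equation}\label{eq:lyap}
\langle\nabla J_{y^*}(y),G(y)\rangle\ge\|q-q^*\|^2+\|\nu-\nu^*\|^2+\langle\nu-\nu^*,q-q^*\rangle\ge\frac12\|G(y)\|^2 .
\end{equation}
The function $J=\min_{y^*\in Y^*}J_{y^*}$ is Lipschitz on bounded sets, vanishes on $Y^*$, and satisfies $J\ge\frac12\mathrm{dist}^2(\cdot,Y^*)$. Choosing the minimizing $y^*$ at $\hat y_n$ and using~\eqref{eq:euler} and~\eqref{eq:lyap}, we get
\[
J(\hat y_{n+1})\le J(\hat y_n)-\frac\eta2\|G(\hat y_n)\|^2+C\eta^2+o(1).
\]

Fix $\epsilon>0$ and a closed ball containing the sequence $\hat y(k)$. On the part of this ball where $J\ge\epsilon$, the continuous function $\|G\|$ is bounded away from zero. For small $\eta$ and large $n$, the value $J(\hat y_n)$ therefore drops by a fixed positive amount whenever it is at least $\epsilon$. Otherwise it rises by at most $C\eta^2+o(1)$. With~\eqref{eq:slow}, this gives $\limsup_kJ(\hat y(k))\le\epsilon+C\eta$.

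Letting $\eta\to0$ and then $\epsilon\to0$ yields $\mathrm{dist}(\hat y(k),Y^*)\to0$. Since $x_i(k)=\Pi y_i(k)$, the almost sure claims follow from~\eqref{eq:common}. The mean square claims follow because $X$ is bounded.

\end{document}
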